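\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf A Short Proof of Asymptotic Normality for the Largest Eigenvalue of Noncentral Gaussian Sample Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\small{\bf Abstract:} Consider $W=XX^T/n$, where the $p\times n$ matrix $X$ has independent $N(\mu,\sigma^2)$ entries, $\mu,\sigma>0$ are fixed, and $c_n=p/n\to c\in(0,\infty)$. We give a short proof of the theorem, stated by Cheng and Song, that the largest eigenvalue of $W$ differs by order $\sqrt p/n$ in probability from a normal variable with mean $p\mu^2+(1+c_n)\sigma^2$ and variance $4c_n\mu^2\sigma^2$. The proof consists of a rotation, one inequality for a quadratic form, and Chebyshev's inequality for chi-square variables. It uses no theorem of random matrix theory and no central limit theorem.\par}

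\section{Introduction}

Let $X=(X_{ij})$ be a real $p\times n$ matrix whose entries are independent and identically distributed (i.i.d.) with mean $\mu$ and variance $\sigma^2>0$. Put $W=XX^T/n$, and assume throughout that $c_n=p/n\to c\in(0,\infty)$ as $n\to\infty$.

We write $\lambda_1(A)$ for the largest eigenvalue of a symmetric matrix $A$, $\one_k$ for the all-ones vector in $\mathbb{R}^k$, and $\|\cdot\|$ for both the Euclidean norm and the operator norm. The letter $C$ denotes a constant that depends only on $c$ and the law of $X_{11}$ and may change from line to line. We always take $n$ large enough that $n,p\ge2$ and $c/2\le c_n\le 2c$.

For $\mu=0$ and entries with a finite fourth moment, Yin, Bai and Krishnaiah \cite{YBK} showed that $\lambda_1(W)\to\sigma^2(1+\sqrt c)^2$ almost surely. For centered Gaussian entries, Johnstone \cite{J} found Tracy--Widom fluctuations. A positive mean instead produces an eigenvalue of order $p$ with normal fluctuations, as F\"uredi and Koml\'os \cite{FK} had shown for symmetric matrices. For $\mu>0$ and a finite fourth moment, Silverstein \cite{S} expanded the largest singular value of $X$ up to a remainder of order $n^{-1/2}$ in probability (see \cite[(1.2)]{BS}); squaring his expansion gives the normal limit of $\lambda_1(W)$. Bryc and Silverstein \cite{BS} treated means of finite rank by resolvent expansions. More recently, Cheng and Song \cite{CS} studied Gaussian entries through the first two von Mises iterates
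\[
\lambda_1^{(1)}=\frac{\one_p^TW\one_p}{p},\qquad
\lambda_1^{(2)}=\frac{\|W\one_p\|^2}{\one_p^TW\one_p}.
\]
These works on positive means rely on a bound of order $\sqrt n$ for the operator norm of the centered matrix.

The purpose of this paper is to prove the theorem of \cite{CS}, with its error estimates, directly from the definitions.

\begin{theorem}\label{main}
Let the $X_{ij}$ be i.i.d.\ $N(\mu,\sigma^2)$ with fixed $\mu,\sigma>0$, and let $c_n=p/n\to c\in(0,\infty)$. Define
\[
\xi=\frac{1}{\sigma\sqrt{np}}\sum_{i,j}(X_{ij}-\mu),\qquad
L=p\mu^2+(1+c_n)\sigma^2+2\mu\sigma\sqrt{c_n}\,\xi ,
\]
so that $L$ is exactly normal with mean $p\mu^2+(1+c_n)\sigma^2$ and variance $4c_n\mu^2\sigma^2$. Then, for all large $n$ and all $x>0$,
\begin{align}
\Prob\Big(|\lambda_1(W)-L|>\frac{x\sqrt p}{n}\Big)&\le\frac{C}{x^2}+\frac Cp,\label{T1}\\
\Prob\Big(\Big|\lambda_1(W)-\lambda_1^{(1)}-\frac{p\sigma^2}{n}\Big|>\frac{x\sqrt p}{n}\Big)&\le\frac{C}{x^2}+\frac Cp,\label{T2}\\
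\Prob\Big(|\lambda_1(W)-\lambda_1^{(2)}|>\frac{x}{p}\Big)&\le\frac{C}{x^2}+\frac Cp.\label{T3}
\end{align}
In particular, $\lambda_1(W)-p\mu^2-(1+c)\sigma^2$ converges in distribution to $N(0,4c\mu^2\sigma^2)$.
\end{theorem}

Inequalities \eqref{T2} and \eqref{T3} are the two estimates announced in \cite{CS}, and \eqref{T2} is what ``of order $\sqrt p/n$'' means there. Inequality \eqref{T1} gives the same accuracy with respect to a variable that is exactly normal.

The idea is to work with $X^TX/n$ in place of $W$. After a rotation, this is a rank-one matrix of size about $p\mu^2$ plus an independent centered Wishart matrix $B$. Its Rayleigh quotient in the rank-one direction turns out to be $\lambda_1^{(2)}$, and is a sum of two scaled chi-square variables. To compare this quotient with $\lambda_1(W)$, we only need $\|B\|$ to be small relative to $p$. The Frobenius norm already gives $\|B\|=O(\sqrt n)$ in probability, so no theorem on the edge of the spectrum is required.

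The ingredients have precedents. The rotation is the classical Helmert transformation. Johnstone and Nadler \cite[Proposition 2]{JN} used the same separation of signal and noise, and obtained the same chi-square variables, in a perturbation expansion with $n,p$ fixed and $\sigma\to0$. Lemma \ref{det} below is a quadratic residual bound of Kato--Temple type \cite{K,M}; such bounds were applied to random matrices in \cite{CTP}. What we add is the observation that these ingredients, with only the Frobenius bound, give the whole theorem as $n,p\to\infty$. None of the cited results is used in the proof.

\section{Preliminary results}

The first lemma is deterministic.

\begin{lemma}\label{det}
Let $B$ be a symmetric positive semidefinite matrix, $u$ a unit vector, and $a\ge0$. Put $\delta=\lambda_1(auu^T+B)-a-u^TBu$. Then $\delta\ge0$, and
\[
\delta\le\frac{\|Bu\|^2}{a-\|B\|}\qquad\text{if } a>\|B\|.
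\]
\end{lemma}

\begin{proof}
The largest eigenvalue is the maximum of $v^T(auu^T+B)v$ over unit vectors $v$. The choice $v=u$ gives $\delta\ge0$. Any unit vector is $v=tu+w$ with $w\perp u$ and $t^2=1-\|w\|^2$. Since $u^TBu\ge0$,
\begin{align*}
v^T(auu^T+B)v&=t^2(a+u^TBu)+2t\,w^TBu+w^TBw\\
&\le a+u^TBu+2\|Bu\|\,\|w\|-(a-\|B\|)\|w\|^2 .
\end{align*}
Now use $2rs-ds^2\le r^2/d$, valid for $d>0$.
\end{proof}

The second lemma estimates the quantities in Lemma \ref{det} for a Wishart matrix.

\begin{lemma}\label{mom}
Let $Z$ be a $(p-1)\times n$ matrix with i.i.d.\ $N(0,\sigma^2)$ entries, let $B=Z^TZ/n$, and let $u$ be a unit vector independent of $Z$. Then, given $u$, the variable $U=n\,u^TBu/\sigma^2$ has the $\chi^2_{p-1}$ distribution. Moreover,
\[
\E\|Bu\|^4\le C,\qquad \E\|B\|^2\le Cn .
\]
\end{lemma}

\begin{proof}
Condition on $u$. The law of $Z$ is invariant under right multiplication by orthogonal matrices, so we may take $u$ to be the first coordinate vector $e_1$. If $z_1,\dots,z_n$ are the columns of $Z$, then $U=\|z_1\|^2/\sigma^2\sim\chi^2_{p-1}$. The coordinates of $nBu$ are $z_j^Tz_1$. The first equals $\sigma^2U$, and given $z_1$ the others are independent $N(0,\sigma^4U)$. Hence
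\[
n^2\|Bu\|^2=\sigma^4U(U+V)\le\sigma^4(U+V)^2,
\]
where $V\sim\chi^2_{n-1}$ is independent of $U$. As $U+V\sim\chi^2_{n+p-2}$ and $\E(\chi^2_k)^4=k(k+2)(k+4)(k+6)$, we get $\E\|Bu\|^4\le C$. Applying this to each coordinate vector in the Frobenius bound $\|B\|^2\le\sum_{j=1}^n\|Be_j\|^2$ gives $\E\|B\|^2\le Cn$.
\end{proof}

\section{Proof of Theorem \ref{main}}

\begin{proof}
Let $Q$ be a $p\times p$ orthogonal matrix with first row $\one_p^T/\sqrt p$. The entries of $QX$ are independent and normal with variance $\sigma^2$, and only the first row has a nonzero mean. Thus
\[
QX=\begin{pmatrix}y^T\\ Z\end{pmatrix},\qquad y=\frac{X^T\one_p}{\sqrt p}=\mu\sqrt p\,\one_n+\sigma g,
\]
where $Z$ is as in Lemma \ref{mom}, $g$ is a standard normal vector independent of $Z$, and $\one_n^Tg/\sqrt n=\xi$. Put $a=\|y\|^2/n$, $u=y/\|y\|$ and $B=Z^TZ/n$. Then
\begin{equation}\label{split}
\frac{X^TX}{n}=auu^T+B,\qquad a=p\mu^2+2\mu\sigma\sqrt{c_n}\,\xi+\frac{\sigma^2\|g\|^2}{n}.
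\end{equation}
Since $X^TX/n$ and $W$ have the same nonzero eigenvalues, $\lambda_1(W)=a+u^TBu+\delta$, with $\delta$ as in Lemma \ref{det}. Also,
\[
\lambda_1^{(1)}=\frac{\|y\|^2}{n}=a,\qquad \lambda_1^{(2)}=\frac{\|Xy\|^2}{n\|y\|^2}=a+u^TBu .
\]
Set $\eta_1=\sigma^2(\|g\|^2-n)/n$ and $\eta_2=u^TBu-c_n\sigma^2=\sigma^2(U-p)/n$. The three differences in the theorem are then
\begin{equation}\label{errors}
\lambda_1(W)-L=\delta+\eta_1+\eta_2,\qquad
\lambda_1(W)-\lambda_1^{(1)}-c_n\sigma^2=\delta+\eta_2,\qquad
\lambda_1(W)-\lambda_1^{(2)}=\delta .
\end{equation}
Because $\|g\|^2\sim\chi^2_n$ and $U\sim\chi^2_{p-1}$,
\begin{equation}\label{eta}
\E\eta_1^2+\E\eta_2^2=\frac{\sigma^4(2n+2p-1)}{n^2}\le\frac{Cp}{n^2}.
\end{equation}

It remains to bound $\delta$. Let $\Omega$ be the event $\{a-\|B\|\ge p\mu^2/2\}$. Outside $\Omega$, \eqref{split} forces $2\mu\sigma\sqrt{c_n}\,|\xi|+\|B\|>p\mu^2/2$. On $\Omega$, Lemma \ref{det} gives $0\le\delta\le2\|Bu\|^2/(p\mu^2)$. By Chebyshev's inequality and Lemma \ref{mom},
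\begin{equation}\label{delta}
\Prob(\Omega^c)\le\frac{C(1+\E\|B\|^2)}{p^2}\le\frac Cp,\qquad
\E[\delta^2;\Omega]\le\frac{C}{p^2}.
\end{equation}
By \eqref{eta} and \eqref{delta}, the second moments on $\Omega$ of the three differences in \eqref{errors} are at most $Cp/n^2$, $Cp/n^2$ and $C/p^2$, respectively. Chebyshev's inequality on $\Omega$, together with $\Prob(\Omega^c)\le C/p$, gives \eqref{T1}--\eqref{T3}. The limit law follows from \eqref{T1}, since $\sqrt p/n\to0$ and $c_n\to c$.
\end{proof}

The proof is now complete. We close with two further consequences of the same decomposition.

\begin{remark}
Under the assumptions of Theorem \ref{main}, the rate also holds for distribution functions. If $F$ is the distribution function of $L$, then
\[
\sup_t|\Prob(\lambda_1(W)\le t)-F(t)|\le C\sqrt p/n .
\]
Indeed, $\eta=\eta_1+\eta_2-\sigma^2\xi^2/n$ is a function of $\|g\|^2-\xi^2$ and $U$. The first of these is independent of $\xi$, and $U$ is independent of $g$, so $\eta$ is independent of $L$. With $h=n^{-1/2}$, \eqref{eta} gives $\E|\eta|\le Ch$. By \eqref{delta}, the difference $\lambda_1(W)-L-\eta=\delta+\sigma^2\xi^2/n$ lies in $[0,h]$ with probability at least $1-C/n$, and it is never negative. Therefore
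\[
\E F(t-h-\eta)-C/n\le\Prob(\lambda_1(W)\le t)\le\E F(t-\eta),
\]
and the claim follows because $0\le F'\le C$.
\end{remark}

\begin{remark}
The Frobenius bound also suffices in the setting of \cite{S}. Let the entries be i.i.d.\ with a fixed law having mean $\mu>0$, variance $\sigma^2>0$ and a finite fourth moment. We claim that $\lambda_1(W)-L=O_P(n^{-1/2})$, where $O_P$ denotes order in probability. Here $\xi$ is only asymptotically normal.

The identities \eqref{split} and $\lambda_1(W)-L=\delta+\eta_1+\eta_2$ are algebraic and still hold (take any unit $u$ if $y=0$). The entries of $g$ are i.i.d.\ and standardized, with bounded fourth moments. So $\eta_1=O_P(n^{-1/2})$ and, with $f=\one_n/\sqrt n$,
\[
\|u-f\|\le\frac{2\sigma\|g\|}{\mu\sqrt{np}}=O_P(n^{-1/2}).
\]
The columns $z_j$ of $Z$ are i.i.d.\ and centered, with covariance $\sigma^2I$ and $\E\|z_j\|^4\le Cp^2$. Hence $\E B^2=\kappa I$ with $\kappa=n^{-2}\big(\E\|z_1\|^4+(n-1)(p-1)\sigma^4\big)\le C$, so that $\E\|Bf\|^2\le C$ and $\E\|B\|^2\le Cn$. It follows that $\Prob(\Omega^c)\le C/p$ and $\|Bu\|\le\|Bf\|+\|B\|\|u-f\|=O_P(1)$. Lemma \ref{det} then gives $\delta=O_P(1/p)$. Finally,
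\[
\eta_2=(u-f)^TB(u+f)+\frac{\|(X-\E X)f\|^2-p\sigma^2-\sigma^2\xi^2}{n}=O_P(n^{-1/2}),
\]
because the $p$ entries of $(X-\E X)f$ are i.i.d.\ and centered, with variance $\sigma^2$ and bounded fourth moments.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BS} W. Bryc and J. W. Silverstein. Singular values of large non-central random matrices. \emph{Random Matrices Theory Appl.}, 9, 2020. arXiv:1802.02960.

\bibitem{CTP} J. Cape, M. Tang and C. E. Priebe. The Kato--Temple inequality and eigenvalue concentration with applications to graph inference. \emph{Electron. J. Stat.}, 11:3954--3978, 2017.

\bibitem{CS} H. Cheng and M. Song. Asymptotic normality of the largest eigenvalue for noncentral sample covariance matrices. arXiv:2410.17085, 2024.

\bibitem{FK} Z. F\"uredi and J. Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica}, 1:233--241, 1981.

\bibitem{J} I. M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.}, 29:295--327, 2001.

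\bibitem{JN} I. M. Johnstone and B. Nadler. Roy's largest root test under rank-one alternatives. \emph{Biometrika}, 104:181--193, 2017. Numbering as in arXiv:1310.6581.

\bibitem{K} T. Kato. On the upper and lower bounds of eigenvalues. \emph{J. Phys. Soc. Japan}, 4:334--339, 1949.

\bibitem{M} R. Mathias. Quadratic residual bounds for the Hermitian eigenvalue problem. \emph{SIAM J. Matrix Anal. Appl.}, 19:541--550, 1998.

\bibitem{S} J. W. Silverstein. The spectral radii and norms of large dimensional non-central random matrices. \emph{Comm. Statist. Stochastic Models}, 10:525--532, 1994.

\bibitem{YBK} Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields}, 78:509--521, 1988.

\end{thebibliography}
\end{document}
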